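\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HPZ}{\mathcal{Z}}
\DeclareMathOperator{\sinc}{sinc}

\title{A Short Proof that Hybrid Probabilistic Zonotopes\\ Are Not Finite Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Hybrid Probabilistic Zonotope (HProbZ) models a prediction as the sum of independent binary, uniform, and Gaussian terms. Zhang and Alanwar, who introduced the model, showed that its law is never a finite Gaussian mixture when the uniform term is present. Their proof compares the growth of two characteristic functions along the imaginary axis. We give a proof of a few lines that involves no asymptotics. The uniform term makes a sequence of complex exponentials orthonormal. Removing the smallest variance from a Gaussian mixture preserves this property and creates an atom, which one second-moment computation rules out. The argument applies to every distribution with a uniform convolution factor. We also give a short, self-contained proof of their companion theorem, that the generators are identifiable, under weaker hypotheses.
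\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecast can be uncertain about which mode will occur, about a bounded offset within that mode, and about noise. The HProbZ of Zhang and Alanwar~\citep{zhang2026} assigns one generator matrix to each of these. Two theorems justify the construction: the resulting law is not a finite Gaussian mixture~\citep[Theorem~2]{zhang2026}, and it determines its generators~\citep[Theorem~3]{zhang2026}. The first is our main subject.

The original proof projects onto a generic direction and continues both characteristic functions to the imaginary axis. It then expands each HProbZ factor at infinity, finds the dominant components of the mixture, and matches exponents until only a power of the argument remains unmatched. We show that none of these steps is needed (Tab.~\ref{tab:comparison}). A Gaussian-mixture representation would force $N\ge wN^2$ for every positive integer $N$, where $w>0$ is one of the mixing weights.

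\textbf{Contributions.} \textbf{(i)} We prove the non-representability theorem in full, directly from the definition (Theorem~\ref{thm:non-gmm}). \textbf{(ii)} We prove the identifiability theorem without appeal to the theory of mixtures, replacing two steps of the original argument that fail as written (Theorem~\ref{thm:ident}, App.~\ref{app:ident}). \textbf{(iii)} We read off from the first proof a sharp bound on the number of initial sinc zeros that a Gaussian mixture can reproduce (Proposition~\ref{prop:zeros}). The tools, Gaussian deconvolution and the Fej\'er kernel, are classical and are credited in \S\ref{sec:related}.

\begin{table}[ht]
\centering
\small
\caption{What the two proofs of Theorem~\ref{thm:non-gmm} use.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{Zhang and Alanwar~\citep{zhang2026}} & \textbf{This paper} \\
\midrule
Projection & generic direction & one coordinate \\
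HProbZ side & growth of all three factors & one uniform summand \\
Mixture side & expansion of the dominant terms & subtraction of the least variance \\
Frequencies & imaginary, tending to infinity & finitely many integers \\
Contradiction & mismatch of two asymptotic formulas & $N\ge wN^2$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

A finite Gaussian mixture is a law $\sum_{k=1}^K w_k\,\N(\mu_k,\Sigma_k)$ with positive weights summing to one. We allow singular covariances; in particular, $\N(m,0)$ is the point mass at $m$. A linear image of a finite Gaussian mixture is again one. The characteristic function (CF) of a random vector $X$ is $t\mapsto\E e^{it^\top X}$. For $\N(m,v)$ it is $e^{imt-vt^2/2}$, which has no zeros. For the uniform law on $[-a,a]$ it is $\sinc(at)=\sin(at)/(at)$, which vanishes at the nonzero multiples of $\pi/a$. We call these points the \emph{sinc zeros}.

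\paragraph{The gap.} One would like to deduce non-representability from the sinc zeros alone. A remark after the proof in~\citep{zhang2026} sets this approach aside, because the zeros have no accumulation point and so the identity theorem does not apply. What makes the approach work is that the zeros are equally spaced and the mixing weights are positive.

\section{Hybrid Probabilistic Zonotopes}
\label{sec:hprobz}

Both theorems concern the law of the unconstrained model of~\citep{zhang2026}.

\begin{definition}[HProbZ law]
\label{def:hprobz}
Given $c\in\R^d$, $G_b\in\R^{d\times n_b}$, $G_d\in\R^{d\times n_d}$, and $G_s\in\R^{d\times n_q}$, let $\mu_{\HPZ}$ be the law of
\begin{equation}
\label{eq:model}
y=c+G_b\beta+G_d\alpha+G_s\nu,
\end{equation}
where $\beta$ is uniform on $\{-1,1\}^{n_b}$, $\alpha$ is uniform on $[-1,1]^{n_d}$, $\nu\sim\N(0,I_{n_q})$, and the three are independent.
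\end{definition}

\begin{theorem}[Non-representability; Zhang and Alanwar]
\label{thm:non-gmm}
If $G_d\neq0$, then $\mu_{\HPZ}$ is not a finite Gaussian mixture.
\end{theorem}

\begin{proof}
Choose an entry $a=(G_d)_{j\ell}\neq0$ and put $X=\pi y_j/a$. Then $X$ is the sum of $\pi\alpha_\ell$, which is uniform on $[-\pi,\pi]$, and an independent variable. Hence
\begin{equation}
\label{eq:zeros}
\E e^{inX}=0\qquad\text{for every integer } n\neq0.
\end{equation}
Suppose that $\mu_{\HPZ}$ is a finite Gaussian mixture. Then $X\sim\sum_k w_k\,\N(m_k,v_k)$, where we number the components so that $v_1$ is the least variance. Let
\[
Y\sim\sum_k w_k\,\N(m_k-m_1,\;v_k-v_1),
\]
so that $\mathbb P(Y=0)\ge w_1>0$. Since $\E e^{inX}=e^{im_1n-v_1n^2/2}\,\E e^{inY}$, Eq.~\eqref{eq:zeros} also holds for $Y$. The cross terms in the following square therefore have mean zero, and for every $N\ge1$,
\begin{equation}
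\label{eq:key}
N=\E\,\bigl|e^{iY}+e^{2iY}+\dots+e^{NiY}\bigr|^2\;\ge\;N^2\,\mathbb P(Y=0)\;\ge\;w_1N^2.
\end{equation}
This is false for $N>1/w_1$.
\end{proof}

The proof uses nothing about the other summands in Eq.~\eqref{eq:model} except their independence from $\alpha_\ell$. It thus covers arbitrary mode probabilities and arbitrary noise, including noise with no finite moments.

We next turn to recovering the generators. Cancelling a Gaussian is again the first move.

\begin{theorem}[Identifiability]
\label{thm:ident}
Fix $d$ and $n_b$. Consider the tuples $(c,G_b,G_d,G_s)$ in which $G_d$ and $G_s$ are diagonal $d\times d$ matrices, every $a_j=|(G_d)_{jj}|$ is positive, and $G_b$ has no zero entry. Write $\sigma_j=|(G_s)_{jj}|$. If two such tuples have the same law, then they have the same $c$, the same $a_j$ and $\sigma_j$ for all $j$, and the same columns of $G_b$ up to order and sign.
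\end{theorem}

\begin{proof}[Proof sketch]
The mean is $c$. On axis $j$, cancelling the smaller of the two Gaussian factors leaves a bounded variable, so the noise scales agree. What remains has a step density whose last step has height $1/(2^{n_b+1}a_j)$. The joint CF then determines $\prod_\ell\cos(g_\ell^\top t)$, where $g_\ell$ are the columns of $G_b$. A zero of this product nearest the origin reveals a longest column, which can be cancelled. App.~\ref{app:ident} gives the complete proof.
\end{proof}

\paragraph{Relation to the original statement.} Theorem~3 of~\citep{zhang2026} assumes that $a_j,\sigma_j>0$ and that, on each axis, the $2^{n_b}$ numbers $(G_b\beta)_j$ are distinct. A zero entry of $G_b$ would make two of these numbers equal, so Theorem~\ref{thm:ident} contains that result. It also allows coinciding mode centers and zero noise. The signs of the diagonal entries of $G_d$ and $G_s$ do not affect the law, and the parameterisation in~\citep{zhang2026} takes them positive.

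Some condition on $G_b$ must be imposed on \emph{both} tuples. In one dimension $\beta+\alpha$ and $2\alpha$ are both uniform on $[-2,2]$, so $(G_b,G_d)=(1,1)$ and $(0,2)$ give the same law for any common $c$ and $G_s$.

\paragraph{Matching finitely many zeros.} For a given $N$, Eq.~\eqref{eq:key} involves only the first $N-1$ positive sinc zeros. This gives a quantitative form of Theorem~\ref{thm:non-gmm}, proved in App.~\ref{app:zeros}.

\begin{proposition}[Sharp zero count]
\label{prop:zeros}
Let $a>0$, $\sigma\ge0$, and $N\ge2$.

\noindent\textup{(i)} \textbf{Bound.} If the CF of a finite Gaussian mixture on $\R$ vanishes at $n\pi/a$ for $n=1,\dots,N-1$, then each component of least variance has weight at most $1/N$.

\noindent\textup{(ii)} \textbf{Equality.} There is a mixture of $N$ components, each of weight $1/N$ and variance $\sigma^2$, whose CF vanishes at these points. The largest modulus of its CF over all sinc zeros is $\exp(-\pi^2\sigma^2N^2/(2a^2))$.
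\end{proposition}

For $a=2$ and $\sigma=0.3$, Figure~2 of~\citep{zhang2026} reports that the CFs of fitted mixtures level off at a few times $10^{-3}$ on the sinc zeros. With $N=16$, part~(ii) gives a value below $10^{-12}$. That plateau is therefore a property of the fits and not a lower bound for Gaussian mixtures.

\section{Related Work}
\label{sec:related}

\paragraph{Zonotopes.} Binary generators come from the hybrid zonotopes of Bird et al.~\citep{bird2023}. The HProbZ model and the two theorems reproved here are due to Zhang and Alanwar~\citep{zhang2026}, who also singled out the sinc zeros as the mark of the bounded generator. Theirs is the only earlier treatment of these theorems that we know.

\paragraph{Gaussian mixtures.} Identifiability of finite mixtures goes back to Teicher~\citep{teicher1963} and to Yakowitz and Spragins~\citep{yakowitz1968}; for infinite location-scale mixtures see Nguyen and Nguyen~\citep{nguyen2026}. Subtracting a common variance to sharpen the narrowest component is a known device, used under the name deconvolution by Kalai, Moitra, and Valiant~\citep{kalai2010,moitra2010}. We borrow it in its limiting form, where that component becomes an atom.

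\paragraph{Measures on the circle.} Eq.~\eqref{eq:zeros} says that $X$ is uniform modulo $2\pi$, so our proof shows that no finite mixture of wrapped normal laws is uniform. This fact can also be deduced from the identifiability of such mixtures, proved by Holzmann, Munk, and Stratmann~\citep{holzmann2004}: adding Gaussian noise leaves the uniform law unchanged but increases every component variance. Eq.~\eqref{eq:key} makes that theorem unnecessary here. The square in Eq.~\eqref{eq:key} is $N$ times the Fej\'er kernel. Testing for an atom in this way is the idea behind Wiener's lemma~\citep{katznelson2004} and the Christoffel-function bound on point masses~\citep{simon2005}. Our proofs invoke none of these results.

\section{Conclusion}
\label{sec:conclusion}

A single independent uniform summand excludes every finite Gaussian mixture, and one second moment suffices to show it. Cancelling Gaussian factors also reduces the identifiability of an HProbZ to elementary facts about a step function and a product of cosines.

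\paragraph{Limitations.} Theorem~\ref{thm:non-gmm} concerns exact representation by finitely many components. Conditioning on $(\beta,\alpha)$ exhibits $\mu_{\HPZ}$ as a continuous Gaussian mixture. Theorem~\ref{thm:ident} keeps the diagonal generators, uniform mode prior, and fixed $n_b$ of the original, and gives no rate of estimation. We do not revisit the coverage, entropy, or contraction results of~\citep{zhang2026}.

\appendix

\section{Full Proofs}
\label{app:proofs}

The proof of Theorem~\ref{thm:non-gmm} in \S\ref{sec:hprobz} is complete. This appendix proves the other two statements.

\subsection{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

Mark the second tuple with primes. Taking means gives $c=c'$. We use the standard fact that a CF determines its law.

\textbf{Stochastic generator.} Fix an axis $j$. The variable $y_j-c_j$ is the sum of the bounded variable $W=(G_b\beta)_j+(G_d)_{jj}\alpha_j$ and an independent $\N(0,\sigma_j^2)$ variable. Define $W'$ likewise, and assume by symmetry that $\sigma_j\ge\sigma_j'$. Dividing the common CF by $e^{-(\sigma_j')^2t^2/2}$ shows that $W'$ has the law of $W$ plus an independent centered Gaussian of variance $\sigma_j^2-(\sigma_j')^2$. As $W$ and $W'$ are bounded, this variance is zero. Thus $\sigma_j=\sigma_j'$, and $W$ and $W'$ have the same law.

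\textbf{Bounded generator.} The density of $W$ is the step function
\[
x\;\longmapsto\;\frac{\#\{\beta:\ |x-(G_b\beta)_j|\le a_j\}}{2^{n_b+1}a_j}.
\]
Row $j$ of $G_b$ has no zero entry, so exactly one $\beta$ maximises $(G_b\beta)_j$. The rightmost nonzero step therefore has height $1/(2^{n_b+1}a_j)$. The same reasoning applies to $W'$, so $a_j=a_j'$.

\textbf{Binary generator.} Let $g_1,\dots,g_{n_b}$ be the columns of $G_b$. The CF of $y$ at $t\in\R^d$ is
\[
e^{ic^\top t}\;\prod_{j=1}^d\sinc(a_jt_j)\,e^{-\sigma_j^2t_j^2/2}\;\prod_{\ell=1}^{n_b}\cos(g_\ell^\top t).
\]
Each factor is continuous and is nonzero on a dense set, so any factor common to the two CFs may be cancelled. By the previous steps, this leaves
\begin{equation}
\label{eq:cosines}
\prod_{\ell=1}^{n_b}\cos(g_\ell^\top t)=\prod_{\ell=1}^{n_b}\cos\bigl((g_\ell')^\top t\bigr)\qquad(t\in\R^d).
\end{equation}
If $n_b=0$ we are done. Otherwise let $g$ be a longest vector among all $g_\ell$ and $g_\ell'$; by symmetry, assume it occurs on the left. The left side vanishes at $t=\pi g/(2\|g\|^2)$. Hence some column $g'$ on the right has $|(g')^\top t|\ge\pi/2$, and so
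\[
\|g\|^2\le|(g')^\top g|\le\|g'\|\,\|g\|\le\|g\|^2.
\]
Equality throughout forces $g'=\pm g$. Cancel $\cos(g^\top t)$ from Eq.~\eqref{eq:cosines} and repeat until all columns are paired.\qed

\paragraph{Remark on the original argument.} The proof in~\citep{zhang2026} takes $\pi/a_j$ to be the first positive zero of the marginal CF. A cosine factor may vanish earlier: for $d=n_b=1$ and $G_b=G_d=1$, the first zero is $\pi/2$. That proof also assembles $G_b$ from the coordinate marginals, but these cannot distinguish the single columns $(1,1)^\top$ and $(1,-1)^\top$. The step height and the joint CF, respectively, avoid these two difficulties.

\subsection{Proof of Proposition~\ref{prop:zeros}}
\label{app:zeros}

\textbf{Part (i).} Let $X$ be $\pi/a$ times a variable with the given law. By hypothesis and complex conjugation, Eq.~\eqref{eq:zeros} holds for $0<|n|<N$. Give any chosen component of least variance the index $1$, and define $Y$ as in the proof of Theorem~\ref{thm:non-gmm}. The cross terms in Eq.~\eqref{eq:key} are $e^{i(n-n')Y}$ with $0<|n-n'|<N$, so they still have mean zero. Hence $N\ge w_1N^2$.

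\textbf{Part (ii).} Place the means at $m_k=-a+(2k-1)a/N$ for $k=1,\dots,N$. At $n\pi/a$ the CF has modulus
\[
\exp\Bigl(-\frac{\pi^2\sigma^2n^2}{2a^2}\Bigr)\,\Bigl|\frac1N\sum_{k=1}^Ne^{2\pi ink/N}\Bigr|.
\]
The second factor is $1$ if $N$ divides $n$ and $0$ otherwise. The CF thus vanishes for $n=1,\dots,N-1$, and its largest modulus over $n\neq0$ occurs at $n=\pm N$.\qed

\end{document}
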